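\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}

\title{Sublinear Sampling Algorithms for Low-Rank Tucker Approximation\\ of Positive Semidefinite Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching makes low-rank Tucker approximation cheap once the sketches exist, but forming them touches all $I^N$ entries of a tensor of order $N$ and dimension $I$. This paper shows how much of that work can be avoided for positive semidefinite tensors, i.e., symmetric tensors whose associated form is nonnegative. Nothing is assumed about coherence, singular value gaps or conditioning. Fix an even $N\ge4$, and let $r/\varepsilon$ be at most a small power of $I$. We give a randomized algorithm that reads $\mathcal O(rI^{N-1})$ entries, uses $\mathcal O(r^2I^{N-1})$ operations, and with probability $0.99$ returns a rank-$(r,\dots,r)$ approximation within a factor $\sqrt N+\varepsilon$ of the optimal Frobenius error. The same entries determine one within a factor $1+\varepsilon$. For $N\le r\le I/2$, any finite factor requires $\Omega(rI^{N-1})$ entries. If a small additive error is allowed, the exponent of $I$ drops to at most $N^2/(N+2)$, but for $N>24$ and $r\ge N/2$ it is at least $N^2/(N+24)$.
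\end{abstract}

\section{Introduction}\label{Sec:intro}

Large tensors are often specified by a rule for evaluating single entries, and it may be too expensive to evaluate them all. The Tucker format is a standard way to store such a tensor approximately. For an $N$th-order tensor $\X\in\R^{I\times\cdots\times I}$ and a target rank $r$, the optimal error is
\begin{equation}\label{minf}
\tau_r(\X)=\min\big\{\|\X-\mathcal Y\|_F:\ \operatorname{rank}(Y_{(n)})\le r,\ n=1,\dots,N\big\},
\end{equation}
where $Y_{(n)}$ denotes the mode-$n$ unfolding of $\mathcal Y$.

The truncated higher-order SVD \cite{DDV} and its sequential version STHOSVD \cite{VVM} have error at most $\sqrt N\,\tau_r(\X)$, and this factor is tight for both \cite{FG}. Randomization lowers their cost. Minster et al.\ \cite{MSK} analyzed a randomized version, R-STHOSVD. Sun et al.\ \cite{Sun} and Bucci and Hashemi \cite{BH} gave single-pass methods. Dong et al.\ \cite{Dong} combined STHOSVD with two-sided sketches of sizes $r$ and $l$, and tested the resulting Sketch-STHOSVD on Hilbert tensors, among other data. Their Table~2 lists a cost with leading term $rlI^{N-1}$, which is $\mathcal O(r^2I^{N-1})$ for their choice $l=r+2$. For small $r$ this is less than the size of the input. The count leaves out the formation of the sketches, and no algorithm can meet it on all tensors, since any unread entry might dominate the rest. It does suggest a question: for which tensors can the accuracy of STHOSVD be obtained at that \emph{total} cost?

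Cross approximation \cite{OST} reads few entries but has no worst-case guarantee of this kind. The sublinear algorithm of Song et al.\ \cite{SWZ16} concerns nearly orthogonally decomposable tensors. General relative-error algorithms \cite{SWZ19,MWZ} inspect every nonzero entry. The closest work is on matrices. Musco and Woodruff \cite{MW} showed that a positive semidefinite (PSD) matrix can be approximated within a factor $1+\varepsilon$ from $rI\operatorname{poly}(\log I/\varepsilon)$ entries, and that $\Omega(rI/\varepsilon)$ entries are needed. Bakshi et al.\ \cite{BCW} matched the lower bound up to logarithms.

We consider PSD tensors in the sense of Qi \cite{Qi}, namely symmetric tensors with $\X(x,\dots,x)\ge0$ for all $x$. In even order they include Hilbert tensors \cite{SQ}, moment tensors, symmetric diagonally dominant tensors with nonnegative diagonal, and many other families \cite{LQ}. In one sense the class is as large as possible. A convex cone of forms that is closed under linear substitutions consists of nonnegative forms, consists of nonpositive forms, or contains every form \cite{Reznick}. The matrix algorithms do not apply to this class, because the square unfolding of a PSD tensor can be indefinite, as it is for $x_1^2x_2^2$. The form need not even be a sum of squares.

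Throughout, $N$ is even and fixed. We make three contributions.
\begin{enumerate}
\item For PSD tensors of order $N\ge4$, Algorithm~\ref{alg:main} reaches error $(\sqrt N+\varepsilon)\tau_r(\X)$ with probability $0.99$. When $r/\varepsilon$ is at most a small power of $I$, it uses $\mathcal O(rI^{N-1})$ entries and $\mathcal O(r^2I^{N-1})$ operations (Theorem~\ref{thm:main}). These bounds contain no logarithm and, unlike the matrix bounds, no $\varepsilon$.
\item For $N\le r\le I/2$, every algorithm with a finite approximation factor on PSD tensors reads $\Omega(rI^{N-1})$ entries (Theorem~\ref{thm:low1}). In the common range of the two theorems, the number of entries required is therefore $\Theta(rI^{N-1})$.
\item If an extra error $\delta\|\X\|_F$ is allowed, then for fixed $r$ and $\delta$ the cost is $I^{N^2/(N+2)}$ up to logarithms (Theorem~\ref{thm:add}). The matrix case might suggest $I^{N/2}$, but for $N>24$ and $r\ge N/2$ we prove a lower bound of order $I^{N^2/(N+24)}$ (Theorem~\ref{thm:low2}).
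\end{enumerate}
The main new tool is Theorem~\ref{thm:box}. It says that a PSD tensor cannot hold much energy in a subtensor that is small for a certain explicit product measure.

Section~\ref{Sec:pre} fixes notation and treats the core tensor. Section~\ref{Sec:add} gives the additive-error algorithm, and Section~\ref{Sec:rel} the relative-error algorithm. Lower bounds follow in Section~\ref{Sec:low} and closing remarks in Section~\ref{Sec:con}. The longer proofs are in the Appendix.

\section{Preliminary}\label{Sec:pre}

\subsection{Notations and basic operations}

Let $N=2d$, $I\ge2$, $[m]=\{1,\dots,m\}$, and
\[
\alpha=\frac{N^2}{N+2}=\frac{Nd}{d+1}=N-2+\frac4{N+2}.
\]
The letter $C$ and the symbols $\mathcal O$, $\Omega$ hide constants that depend only on $N$. Given a parameter $0<\eta\le1/4$, we write $a\lesssim b$ for $a\le C(r\log(I/\eta))^C\,b$. Table~\ref{Tab:symbol} lists the other symbols.

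\begin{table}[h]
\centering
\caption{Notation.}\label{Tab:symbol}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\A(x_1,\dots,x_N)$ & the inner product $\langle\A,x_1\otimes\cdots\otimes x_N\rangle$\\
$\|\A\|_\sigma$ & the maximum of $|\A(x_1,\dots,x_N)|$ over unit vectors\\
$\A|_E$ & $\A$ with all entries outside the index set $E$ replaced by zero\\
$\times_n$ & mode-$n$ product\\
$\Pi_V$, $\Pi_V^\perp$ & orthogonal projectors onto a subspace $V$ and onto $V^\perp$\\
$\X_V$ & $\X\times_1\Pi_V\cdots\times_N\Pi_V$\\
$\rho(V)$ & $\|\X\times_1\Pi_V^\perp\|_F$\\
$Q_Z$ & the rows of a matrix or vector $Q$ indexed by $Z$\\
$\pi^m$ & the $m$-fold product of a probability distribution $\pi$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{fiber} is a mode-1 fiber unless another mode is named. \emph{Slice} $i$ consists of the entries having some index equal to $i$. For a symmetric tensor it can be read with $I^{N-1}$ queries. For symmetric $\X$, projecting one mode at a time gives $\|\X-\X_V\|_F\le\sqrt N\rho(V)$.

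We work in exact real arithmetic. Reading an entry or drawing a uniform random number costs one operation, and SVDs are charged their usual cubic cost.

\begin{definition}[PSD tensor]
A symmetric tensor $\HH$ of order $N$ and dimension $M$ is PSD if $\HH(x,\dots,x)\ge0$ for all $x\in\R^M$. In that case $\HH\times_1W\cdots\times_NW$ is PSD for every matrix $W$ with $M$ columns.
\end{definition}

\begin{definition}[Paired entries]\label{def:pi}
The paired entries of a symmetric tensor $\HH$ of dimension $M$ are $h_J=\HH_{j_1j_1j_2j_2\cdots j_dj_d}$ for $J\in[M]^d$. Its \emph{paired distribution} is
\[
\pi_i=\frac1{2M}+\frac{\theta_i}2,\qquad \theta_i=\frac1{\|h\|_F^2}\sum_{J:\,j_1=i}h_J^2,\qquad i\in[M],
\]
with $\theta_i=1/M$ if $h=0$.
\end{definition}

\subsection{Sequentially truncated higher-order SVD}

STHOSVD truncates the modes one after another by SVDs of the unfoldings. We need only its error bound.

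\begin{theorem}[\cite{VVM}]\label{thm:st}
The rank-$(r,\dots,r)$ STHOSVD approximation $\hat\A$ of any $N$th-order tensor $\A$ satisfies $\|\A-\hat\A\|_F\le\sqrt N\,\tau_r(\A)$.
\end{theorem}

Let $\tilde\X\in V^{\otimes N}$ and $1\le a\le\sqrt N$. We call $\hat\X\in V^{\otimes N}$ an \emph{$a$-truncation} of $\tilde\X$ if $\|\tilde\X-\hat\X\|_F\le a\,\tau_r(\tilde\X)$. Applying STHOSVD to the core of $\tilde\X$ gives a $\sqrt N$-truncation. Solving \eqref{minf} exactly for the core gives a $1$-truncation, and $\tilde\X$ is a $1$-truncation of itself.

\subsection{STHOSVD of a sampled core}

Once a suitable subspace is known, the core can be fitted by leverage-score sampling \cite{DMM}, as in Algorithm~\ref{alg:core}. It returns zero if $V=\{0\}$.

\begin{algorithm}[H]
\caption{\textbf{Core}$(V,\eta)$}\label{alg:core}
\begin{algorithmic}[1]
\Require orthonormal basis $Q\in\R^{I\times k}$ of $V$
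\Ensure $\tilde\X\in V^{\otimes N}$ in Tucker form
\State Draw $m=\lceil4k^{2N}\eta^{-3}\rceil$ independent indices $\mathbf i$ with probabilities $p_{\mathbf i}=\prod_n\big(\|Q^\top e_{i_n}\|^2/k\big)$
\State Minimize the sum of $(\X_{\mathbf i}-\tilde\X_{\mathbf i})^2/p_{\mathbf i}$ over the sample, subject to $\tilde\X\in V^{\otimes N}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:core}
Let $\X$ be symmetric and $\xi=\|\X\times_1\Pi_V^\perp\|_\sigma$. With probability at least $1-2\eta$, every $a$-truncation $\hat\X$ of the output of Algorithm~\ref{alg:core} satisfies
\[
\|\X-\hat\X\|_F\le a\,\tau_r(\X)+C\big(r^d\xi+\eta\rho(V)\big).
\]
\end{lemma}

\begin{proof}
Let $u_{\mathbf i}^\top$ be the rows of $Q^{\otimes N}$ and let $\mathcal E=\X-\X_V$. Let $G$ and $z$ be the sample means of $u_{\mathbf i}u_{\mathbf i}^\top/p_{\mathbf i}$ and $u_{\mathbf i}\mathcal E_{\mathbf i}/p_{\mathbf i}$. Their expectations are $\Id$ and $0$, and
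\[
\E\|G-\Id\|_F^2\le k^{2N}/m,\qquad \E\|z\|^2\le k^N\|\mathcal E\|_F^2/m .
\]
With probability at least $1-2\eta$ we have $\|G-\Id\|\le1/2$ and $\|z\|\le\eta\|\mathcal E\|_F/2$. Then $\zeta:=\|\tilde\X-\X_V\|_F=\|G^{-1}z\|\le\eta\sqrt N\rho(V)$.

Let $\X^*$ attain \eqref{minf}, and put $\mathcal Y=(\X^*)_V$. The difference $\X^*-\mathcal Y$ is the sum of the tensors
\[
\mathcal D_n=\X^*\times_1\Pi_V\cdots\times_{n-1}\Pi_V\times_n\Pi_V^\perp ,\qquad n\in[N],
\]
which are orthogonal to each other and to $\mathcal Y$. Each $\mathcal D_n$ is a combination of at most $r^N$ orthonormal rank-one tensors whose $n$th factors lie in $V^\perp$. By symmetry of $\X$, we get $|\langle\X,\mathcal D_n\rangle|\le r^d\xi\|\mathcal D_n\|_F$. Therefore
\[
\|\X-\mathcal Y\|_F^2-\tau_r^2(\X)=\sum_n\big(2\langle\X,\mathcal D_n\rangle-\|\mathcal D_n\|_F^2\big)\le Nr^N\xi^2 .
\]
All ranks of $\mathcal Y$ are at most $r$, so $\|\X_V-\hat\X\|_F\le a\|\X_V-\mathcal Y\|_F+(a+1)\zeta$. Since $\mathcal E\perp V^{\otimes N}$ and $a\ge1$, this gives $\|\X-\hat\X\|_F\le a\|\X-\mathcal Y\|_F+(a+1)\zeta$.
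\end{proof}

\section{Sampling algorithm for STHOSVD}\label{Sec:add}

By Lemma~\ref{lem:core}, it suffices to find a small subspace whose residual is small in the norm $\|\cdot\|_\sigma$. Positivity enters our upper bounds only through the next lemma, a standard consequence of hypercontractivity.

\begin{lemma}\label{lem:trace}
If $\HH$ is PSD, then $\|\HH\|_F\le3^N\sum_Jh_J$.
\end{lemma}

\begin{proof}
Let $p=\HH(g,\dots,g)$ for a standard Gaussian vector $g$. Wick's formula gives $\E p=(N-1)!!\sum_Jh_J$. The degree-$N$ Hermite component of $p$ has second moment $N!\|\HH\|_F^2$. Every Gaussian polynomial of degree $N$ obeys $\|p\|_{L^4}\le3^{N/2}\|p\|_{L^2}$ \cite[Chapter~5]{Janson}. Together with $\|p\|_{L^2}\le\|p\|_{L^1}^{1/3}\|p\|_{L^4}^{2/3}$ and $p\ge0$, this yields $\|p\|_{L^2}\le3^N\E p$. Finally, $(N-1)!!\le\sqrt{N!}$.
\end{proof}

\begin{theorem}\label{thm:box}
Let $\HH$ be PSD of dimension $M$, with paired distribution $\pi$. Every box $S=S_1\times\cdots\times S_N\subseteq[M]^N$ satisfies
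\[
\big\|\HH|_S\big\|_F\le C\big(M^\alpha\,\pi^N(S)\big)^{\frac{d+1}{4d}}\,\|\HH\|_F .
\]
\end{theorem}

\begin{proof}
We may assume $S\ne\emptyset$. Put $a_n=2\pi(S_n)$, so that $|S_n|\le Ma_n$ and $\theta(S_n)\le a_n$. Define
\[
t_n=(Ma_n)^{-1/2}a_n^{-1/(2d)},\qquad D_i=\sum_{n:\,i\in S_n}t_n .
\]
Take $n_1,\dots,n_d\in[N]$. The Cauchy--Schwarz inequality and the symmetry of $h$ give
\[
\sum_{J\in S_{n_1}\times\cdots\times S_{n_d}}h_J
\le\|h\|_F\,\min_b\theta(S_{n_b})^{1/2}\prod_{b=1}^d|S_{n_b}|^{1/2}
\le\frac{\|h\|_F}{t_{n_1}\cdots t_{n_d}},
\]
where the last step bounds the minimum by the geometric mean.

Now scale every mode of $\HH$ by $\operatorname{diag}(D_i^{1/2})$. The result is PSD, and each entry in $S$ is multiplied by at least $(t_1\cdots t_N)^{1/2}$. By Lemma~\ref{lem:trace},
\[
(t_1\cdots t_N)^{1/2}\big\|\HH|_S\big\|_F\le3^N\sum_Jh_JD_{j_1}\cdots D_{j_d}\le3^NN^d\|h\|_F .
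\]
It remains to use $\|h\|_F\le\|\HH\|_F$ and $(t_1\cdots t_N)^{-1/2}=(M^\alpha a_1\cdots a_N)^{(d+1)/(4d)}$.
\end{proof}

A set of small measure that is not a box may still carry most of the energy. However, it cannot correlate with a rank-one tensor. From now on, let
\begin{equation}\label{eq:Lambda}
\Lambda_0=M^\alpha\eta^{-12},\qquad \Lambda=M^\alpha\eta^{-14}.
\end{equation}

\begin{lemma}\label{lem:level}
Let $\HH$ and $\pi$ be as in Theorem~\ref{thm:box}, and let $L=1+\log_2(2M)$.
\begin{enumerate}
\item[(a)] Let $m\in\{N-1,N\}$ and $y=u_1\otimes\cdots\otimes u_m$ with $\|u_n\|\le1$. There is a set $U\subseteq[M]^m$ such that
\[
y_J^2\le2^N\Lambda_0\pi^m(J)\quad(J\notin U),\qquad
\big\|\HH|_{U\times[M]^{N-m}}\big\|_F\le CL^d\eta^3\|\HH\|_F .
\]
\item[(b)] If $\pi^N(E)\le1/\Lambda$, then $\big\|\HH|_E\big\|_\sigma\le CL^d\eta\|\HH\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S_{n,0}=\{i:u_n(i)^2<2\pi_i\}$, and for $a\ge1$ let $S_{n,a}=\{i:2^a\le u_n(i)^2/\pi_i<2^{a+1}\}$. Then $\pi(S_{n,a})\le2^{-a}$. For each $n$ at most $L$ of these sets are nonempty, because $\pi_i\ge1/(2M)$. Let $U$ be the union of the boxes $\prod_nS_{n,a_n}$ with $2^{a_1+\dots+a_m}\ge\Lambda_0$. The first inequality holds by construction. The set $U\times[M]^{N-m}$ consists of at most $L^N$ disjoint boxes of measure at most $1/\Lambda_0$. Theorem~\ref{thm:box}, whose exponent exceeds $1/4$, gives the second inequality.

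(b) Apply (a) with $m=N$ and split $E$ along $U$:
\[
|\langle\HH|_E,y\rangle|\le\big\|\HH|_U\big\|_F+\|\HH\|_F\big(2^N\Lambda_0\pi^N(E)\big)^{1/2}.\qedhere
\]
\end{proof}

We may therefore discard the entries that are too large for the sampling distribution. On the remaining entries, rejection sampling implements the length-squared method of Frieze et al.\ \cite{FKV}. Algorithm~\ref{alg:fib} does this for any tensor $\A$ and any distribution $\mu$ on its indices. It uses
\[
E=\{\mathbf i:\ \A_{\mathbf i}^2>\Lambda F^2\mu_{\mathbf i}\},\qquad \mathcal L=\A-\A|_E,
\]
and evaluates entries of $\mathcal L$ only on demand.

\begin{algorithm}[H]
\caption{\textbf{Fibers}$(\A,\mu,F,\eta)$}\label{alg:fib}
\begin{algorithmic}[1]
\Require tensor $\A$ with first dimension $M$, distribution $\mu$, norm estimate $F>0$
\Ensure subspace $Y\subseteq\R^M$
\State Draw $q=\lceil\Lambda\eta^{-5}\rceil$ independent indices $\mathbf i$ from $\mu$
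\State Accept each one independently with probability $\mathcal L_{\mathbf i}^2/(\Lambda F^2\mu_{\mathbf i})$
\State $Y\gets$ span of the fibers of $\mathcal L$ through the accepted indices, using at most $\lceil2\eta^{-6}\rceil$ of them
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fib}
Suppose $F\ge\|\A\|_F$. Then $\mu(E)\le1/\Lambda$, and $\|\mathcal L\times_1\Pi_Y^\perp\|_\sigma\le\eta F$ with probability at least $1-2\eta$.
\end{lemma}

\begin{proof}
Summing the inequality that defines $E$ gives the first claim. A single draw accepts a given fiber $v$ of $\mathcal L$ with probability $\|v\|^2/(\Lambda F^2)$. The expected number of acceptances is thus at most $q/\Lambda\le2\eta^{-5}$, and all of them are used with probability at least $1-\eta$.

Let $G=(\Lambda F^2/q)\sum vv^\top/\|v\|^2$, where the sum is over all acceptances. Then $\E G=L_{(1)}L_{(1)}^\top$ and $\E\|G-\E G\|_F^2\le\Lambda F^4/q\le\eta^5F^4$. Hence $\|G-\E G\|\le\eta^2F^2$ with probability at least $1-\eta$. On both events, a unit vector $u\perp Y$ has $Gu=0$, and so $\|L_{(1)}^\top u\|\le\eta F$.
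\end{proof}

For $0<\delta\le1$ put $\eta(\delta)=(\delta/(2r\log_2I))^{C_0}$, where $C_0$ is a sufficiently large constant depending on $N$.

\begin{algorithm}[H]
\caption{Sample-STHOSVD}\label{alg:add}
\begin{algorithmic}[1]
\Require PSD tensor $\X$, target rank $r$, tolerance $\delta$
\Ensure Tucker approximation $\hat\X$
\State $\eta\gets\eta(\delta)$; read the paired entries $h$ and form $\pi$; if $h=0$, return $0$
\State $V\gets$ sum of \textbf{Fibers}$(\X,\pi^N,2^a\|h\|_F,\eta)$ over integers $a$ with $1\le2^a\le2\cdot3^NI^{d/2}$
\State $\tilde\X\gets$ \textbf{Core}$(V,\eta)$; obtain $\hat\X$ by applying STHOSVD to its core
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:add}
Let $\X$ be PSD of even order $N$. Algorithm~\ref{alg:add} uses at most $CI^{\alpha}(r\log_2I/\delta)^C$ entries and operations. With probability at least $1-\delta$,
\[
\|\X-\hat\X\|_F\le\sqrt N\,\tau_r(\X)+\delta\|\X\|_F .
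\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:trace} gives $\|h\|_F\le\|\X\|_F\le3^NI^{d/2}\|h\|_F$. So either $\X=0$, or one of the estimates $F$ lies in $[\|\X\|_F,2\|\X\|_F]$. For that estimate, Lemmas~\ref{lem:level}(b) and~\ref{lem:fib} give $\|\X\times_1\Pi_V^\perp\|_\sigma\lesssim\eta\|\X\|_F$ with probability at least $1-2\eta$. The error bound follows from Lemma~\ref{lem:core} and the choice of $\eta$. For the cost, note that there are $I^d\le I^\alpha$ paired entries and that $\dim V\lesssim\eta^{-6}$.
\end{proof}

\section{Sampling algorithm with subspace refinement}\label{Sec:rel}

The term $\delta\|\X\|_F$ is harmful when $\X$ is highly compressible, as a Hilbert tensor is. To remove it, we start from a crude subspace and repeatedly sample the residual, following the outline that Deshpande and Vempala \cite{DV} use for matrices. There are two obstacles. An entry of an orthogonally projected residual depends on many entries of $\X$. Moreover, the residual is not PSD: its form is known to be nonnegative only on $V^\perp$. We handle the first with a sparse frame for $V^\perp$ and the second by reading a few full slices.

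\subsection{An initial subspace}

For $Z\subseteq[I]$, call a fiber $\X(\cdot,e_{i_2},\dots,e_{i_N})$ a \emph{candidate} if some $i_n$ lies in $Z$, or if $(i_2,\dots,i_N)$ has the form $(j_1,j_2,j_2,\dots,j_d,j_d)$. For $N\ge4$ there are, up to symmetry, at most $(|Z|+1)I^{N-2}$ candidates. Let $\beta(V,Z)$ be the largest distance from a candidate to $V$. Algorithm~\ref{alg:start} is a pivoted QR factorization of a growing set of candidates.

\begin{algorithm}[H]
\caption{\textbf{Start}}\label{alg:start}
\begin{algorithmic}[1]
\Ensure subspace $V=\operatorname{range}(Q)$ of dimension at most $2r$
\State $Q\gets[\ ]$, $Z\gets\emptyset$
\For{$k=1,\dots,2r$}
\State Find a candidate $x$ farthest from $V$; if $x\in V$, return $V$
\State $q\gets\Pi_V^\perp x/\|\Pi_V^\perp x\|$, \ $v\gets q-QQ_Z^\dagger q_Z$
\State Append $q$ to $Q$, and add to $Z$ an index that maximizes $|v_i|$
\State While some $i$ has $\|e_i^\top QQ_Z^\dagger\|^2>I$, add it to $Z$
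\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Enlarging a subspace}

Let $Q\in\R^{I\times k}$ be an orthonormal basis of $V$, with $1\le k<I$, and put $\lambda_i=\|Q^\top e_i\|^2/k$. A \emph{volume sample} is a $k$-subset $Z\subseteq[I]$ drawn with probability $\det(Q_Z)^2$. It can be generated in $\mathcal O(Ik^C)$ operations \cite{HKPV}. It defines the interpolation projector $Pb=QQ_Z^{-1}b_Z$ onto $V$.

Add to a volume sample one uniformly random index outside it. Up to sign, exactly one unit vector of $V^\perp$ is supported on these $k+1$ indices. A \emph{sparse frame} $W\in\R^{M\times I}$ has as its rows $M=\lceil12I\log(2I/\eta)\rceil$ independent vectors of this kind, each multiplied by $\sqrt{2(I-k)/M}$.

Given $W$ and an independent volume sample $Z$, we sample from three tensors, with the following distributions:
\begin{equation}\label{eq:three}
\begin{aligned}
\HH&=\X\times_1W\cdots\times_NW,&\qquad \mu_{\HH}&=\pi^N,\\
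\B&=\X\times_1W\cdots\times_{N-1}W,& \mu_{\B}&=\tfrac12(\pi^{N-1}+\nu)\otimes\lambda,\\
\mathcal C&=\X\times_1W,& \mu_{\mathcal C}&=\operatorname{Unif}\big([M]\times[I]^{N-3}\big)\otimes\lambda\otimes\lambda .
\end{aligned}
\end{equation}
Here $\pi$ is the paired distribution of $\HH$. To define $\nu$, let $c_K$, for $K\in[I]^{N-1}$, be the norms of the mode-$N$ fibers of $\X\times_1\Pi_V^\perp\times_NP$. They depend only on the slices in $Z$. Then $\nu_J$ is proportional to
\begin{equation}\label{eq:omega}
\omega_J=\sum_{K\in[I]^{N-1}}c_K^2\prod_{n=1}^{N-1}W_{J_nK_n}^2,\qquad J\in[M]^{N-1},
\end{equation}
and $\nu$ is uniform if $\omega=0$.

\begin{algorithm}[H]
\caption{\textbf{Enlarge}$(V,\eta)$}\label{alg:enl}
\begin{algorithmic}[1]
\Ensure subspace $V'\supseteq V$
\State Draw a sparse frame $W$ and an independent volume sample $Z$
\State Read the candidates and compute $\beta=\beta(V,Z)$; if $\beta=0$, return $V$
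\State $Y\gets$ sum of \textbf{Fibers}$(\A,\mu_\A,2^a\beta,\eta)$ over $\A\in\{\HH,\B,\mathcal C\}$ and integers $a$ with $1\le2^a\le2(16I^2/\eta)^N$
\State $V'\gets V+W^\dagger Y$
\end{algorithmic}
\end{algorithm}

\subsection{The complete algorithm}

Let $c_0>0$ be a sufficiently small constant depending on $N$, and let $T=\lceil10N/c_0\rceil$. We assume $I>2r$. Otherwise $\X$ has at most $(2r)^N$ entries, and we simply take $\tilde\X=\X$.

\begin{algorithm}[H]
\caption{Refined Sample-STHOSVD}\label{alg:main}
\begin{algorithmic}[1]
\Require PSD tensor $\X$, target rank $r$, accuracy $0<\varepsilon\le1$
\Ensure Tucker approximations $\tilde\X$ and $\hat\X$
\State $V\gets$ \textbf{Start}; if $V=\{0\}$, return $0$
\For{$t=1,\dots,T+1$}
\State $\delta\gets I^{-c_0}/(200T)$ if $t\le T$, and $\delta\gets\varepsilon/(200\sqrt N)$ otherwise
\State $V'\gets$ \textbf{Enlarge}$(V,\eta(\delta))$, \ $\tilde\X\gets$ \textbf{Core}$(V',\eta(\delta))$
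\State Obtain $\hat\X$ by applying STHOSVD to the core of $\tilde\X$
\State $V\gets$ range of the first factor matrix of $\hat\X$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\X$ be a PSD tensor of even order $N\ge4$ and dimension $I$. Algorithm~\ref{alg:main} uses at most
\[
C\,rI^{N-1}+C(r/\varepsilon)^CI^{N-5/4}\ \text{ entries}
\quad\text{and}\quad
C\,r^2I^{N-1}+C(r/\varepsilon)^CI^{N-5/4}\ \text{ operations}.
\]
The ranks of $\hat\X$ are at most $r$, and those of $\tilde\X$ are at most $C(r\log_2I/\varepsilon)^C$. With probability at least $0.99$,
\[
\|\X-\hat\X\|_F\le(\sqrt N+\varepsilon)\,\tau_r(\X),\qquad
\|\X-\tilde\X\|_F\le(1+\varepsilon)\,\tau_r(\X).
\]
On the same event, solving \eqref{minf} exactly for the core of $\tilde\X$ gives ranks at most $r$ and error at most $(1+\varepsilon)\tau_r(\X)$. This optional step reads no entries, and its running time is not included above.
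\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

Table~\ref{Tab:cost} compares the costs. The algorithm never tests positivity, which is NP-hard in general \cite{HL}.

\begin{table}[h]
\centering
\caption{Leading costs for fixed $N$, when $r/\varepsilon$ is at most a small power of $I$.}\label{Tab:cost}
\begin{tabular}{llll}
\toprule
Algorithm & Input & Entries & Operations\\
\midrule
STHOSVD \cite{VVM} & any & $I^N$ & $I^{N+1}$\\
R-STHOSVD \cite{MSK} & any & $I^N$ & $rI^N$\\
Sketch-STHOSVD \cite{Dong}, with sketching & any & $I^N$ & $rI^N$\\
Algorithm~\ref{alg:main} & PSD, even $N\ge4$ & $rI^{N-1}$ & $r^2I^{N-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower bounds}\label{Sec:low}

In this section algorithms may be randomized and adaptive, may compute without limit, and may return a tensor of any rank. We count entries read in the worst case, and we identify a symmetric tensor with its form.

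\begin{theorem}\label{thm:low1}
Let $N$ be even and $N\le r\le I/2$. Let $K\ge1$ be arbitrary, possibly depending on $I$. Suppose that on every PSD tensor an algorithm achieves $\|\X-\hat\X\|_F\le K\tau_r(\X)$ with probability at least $2/3$. Then the number of entries it reads is at least
\[
\frac{r-N+1}3\binom{I-r+N-1}{N-1}=\Omega(rI^{N-1}).
\]
\end{theorem}

\begin{proof}
Put $k=r-N+1$, and choose $0<t<1/(K\sqrt{I\,N!})$. Let $\mathfrak S$ be the family of $N$-subsets of $[I]$ with exactly one element in $[k]$. For $S\in\mathfrak S$ define
\[
p_0(x)=t^{1-N}\sum_{i\le k}x_i^N+t\sum_{i>k}x_i^N,\qquad p_{S,\pm}(x)=p_0(x)\pm\prod_{i\in S}x_i .
\]
These forms are nonnegative by the arithmetic--geometric mean inequality. Keeping the $r$ coordinates in $[k]\cup S$ shows that $\tau_r(p_{S,\pm})\le t\sqrt I$. The distance between $p_{S,+}$ and $p_{S,-}$ is $2/\sqrt{N!}$, so no output is acceptable for both.

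Draw $S$ and the sign uniformly, and fix the random choices of an algorithm that reads at most $q$ entries. Its run on $p_0$ reads an entry with index set $S$ with probability at most $q/|\mathfrak S|$. If it does not, then it has the same run on $p_{S,+}$ and on $p_{S,-}$. Its success probability is thus at most $\frac12+\frac q{2|\mathfrak S|}$, which forces $q\ge|\mathfrak S|/3$.
\end{proof}

These examples have a very large ratio $\|\X\|_F/\tau_r(\X)$. The next theorem shows that even an error of $\frac14\|\X\|_F$ cannot be reached with exponent $N-24$.

\begin{theorem}\label{thm:low2}
Let $N>24$ be even, $r\ge N/2$ and $K\ge1$. Suppose that on every PSD tensor an algorithm achieves
\[
\|\X-\hat\X\|_F\le K\tau_r(\X)+\tfrac14\|\X\|_F
\]
with probability at least $2/3$. Then it reads at least $c_{N,K}\,I^{N^2/(N+24)}$ entries whenever $I$ is large enough in terms of $N$ and $K$. Here $c_{N,K}>0$.
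\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Conclusion}\label{Sec:con}

For PSD tensors of fixed even order $N\ge4$, with $r\ge N$ and $r/\varepsilon$ at most a small power of $I$, relative-error Tucker approximation takes $\Theta(rI^{N-1})$ entries. In this range the STHOSVD factor is attained up to $\varepsilon$ in $\mathcal O(r^2I^{N-1})$ operations, input included.

The results are asymptotic. The constants depending on $N$ are large, we have run no experiments, and we make no claim about practical speed. Tensors of odd order and nonsymmetric data such as images are not covered. The exact exponent for additive error remains open, although Theorems~\ref{thm:add} and~\ref{thm:low2} determine it up to an absolute constant when $r\ge N/2$.

\section*{Appendix}

We first record two facts about volume sampling. The first is known \cite{DW}, and both come from the Cauchy--Binet formula.

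\begin{lemma}\label{lem:vol}
(a) For every $b\in\R^I$, we have $\E\|b-Pb\|^2\le(k+1)\|\Pi_V^\perp b\|^2$. In particular, $\E\|Pb\|^2\le2(k+2)\|b\|^2$.

(b) With probability at least $1-\eta$, a sparse frame satisfies $\Pi_V^\perp\preceq W^\top W\preceq3\Pi_V^\perp$.
\end{lemma}

\begin{proof}
For a $(k+1)$-subset $S$, define a vector $v_S$ by $\langle v_S,b\rangle=\det([Q,b]_S)$. It lies in $V^\perp$ and is supported on $S$. By Cauchy--Binet,
\begin{equation}\label{eq:CB}
\sum_S\langle v_S,b\rangle^2=\det\big([Q,b]^\top[Q,b]\big)=\|\Pi_V^\perp b\|^2 .
\end{equation}
If $Q_Z$ is invertible and $i\notin Z$, then $\langle v_{Z\cup\{i\}},b\rangle=\pm\det(Q_Z)\,(b-Pb)_i$. Square and sum over $(Z,i)$. Each $S$ occurs at most $k+1$ times, which proves (a).

A row of $W$ is built on $S$ with probability $\sum_{Z\subset S}\det(Q_Z)^2/(I-k)=\|v_S\|^2/(I-k)$. By \eqref{eq:CB}, the corresponding unit vector $w$ has $\E ww^\top=\Pi_V^\perp/(I-k)$. We use the matrix Chernoff bound \cite{Tropp} in the following form. Consider a sum of independent PSD matrices of norm at most one and dimension at most $I$, with mean $s\,\Id$. Its spectrum lies in $[s/2,3s/2]$ except with probability $2Ie^{-s/12}$. Applying this on $V^\perp$ with $s=M/(I-k)$ proves (b).
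\end{proof}

\begin{lemma}\label{lem:far}
Let $\X$ be PSD. Suppose that $Q_Z$ has full column rank and $\|Q_Z^\dagger\|\le\kappa$, where $\kappa\ge1$. The case $V=\{0\}$ is allowed. Then
\[
\beta(V,Z)\le\rho(V)\le(8I\kappa)^N\beta(V,Z).
\]
\end{lemma}

\begin{proof}
The first inequality is immediate. Write $\beta=\beta(V,Z)$, and define $w_i$ by $\langle w_i,b\rangle=(b-QQ_Z^\dagger b_Z)_i$. Then $w_i\in V^\perp$ and $w_i=e_i-z_i$, where $z_i$ is supported on $Z$ and $1+\|z_i\|_1\le s:=2\sqrt I\kappa$. Every candidate $x$ satisfies $|\langle w_i,x\rangle|\le s\beta$.

The tensor $\HH'_{\mathbf i}=\X(w_{i_1},\dots,w_{i_N})$ is PSD. Expand $w_i=e_i-z_i$ in the last $N-1$ arguments. Every term that contains some $z_i$ involves only candidates, so
\[
\big|\HH'_{\mathbf i}-\X(w_{i_1},e_{i_2},\dots,e_{i_N})\big|\le s^N\beta .
\]
For a paired entry of $\HH'$, the remaining term also involves a candidate, so the whole entry has absolute value at most $s^N\beta$. Lemma~\ref{lem:trace} now gives $\|\HH'\|_F\le3^NI^ds^N\beta$. Finally, $\|\Pi_V^\perp b\|^2\le\sum_i\langle w_i,b\rangle^2$ for every $b$. Summing over all fibers $b$ gives $\rho(V)\le(3^N+1)I^ds^N\beta\le(8I\kappa)^N\beta$.
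\end{proof}

The next proof uses two determinant arguments. They are familiar from online row sampling \cite{CMP} and from weak greedy algorithms \cite{DPW}, respectively.

\begin{lemma}\label{lem:start}
Let $\X$ be PSD, $N\ge4$ and $I>2r$. Algorithm~\ref{alg:start} returns $V$ with $\rho(V)\le I^{10N}\tau_r(\X)$. It reads $\mathcal O(rI^{N-1})$ entries and uses $\mathcal O(r^2I^{N-1}+r^CI)$ operations.
\end{lemma}

\begin{proof}
Let $\Phi=\det(Q_Z^\top Q_Z)$. Initially $\Phi=1$, and always $\Phi\le1$. In line~4 we have $\|v\|\ge1$, so the index chosen in line~5 has $v_i^2\ge1/I$. Also, $v_Z$ is orthogonal to the old columns of $Q_Z$, and replacing the new column $q$ by $v$ does not change the determinant.

If $i$ was already in $Z$, line~5 multiplies $\Phi$ by $\|v_Z\|^2\ge1/I$. Otherwise, compress the old rows onto the range of the old $Q_Z$. This cannot increase the Gram determinant, and it leaves a block triangular square matrix with squared determinant $\Phi v_i^2$. In both cases line~5 divides $\Phi$ by at most $I$.

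An index added in line~6 is new, since $\|e_i^\top QQ_Z^\dagger\|\le1$ for $i\in Z$. It multiplies $\Phi$ by $1+\|e_i^\top QQ_Z^\dagger\|^2>I$. Hence line~6 adds at most $2r$ indices in total, and $|Z|\le4r$. Each candidate is orthogonalized against at most $2r$ vectors, which gives the cost.

After line~6 we have $\|Q_Z^\dagger\|_F=\|QQ_Z^\dagger\|_F\le I$. Lemma~\ref{lem:far} therefore applies in every step, with the factor $\Gamma=(8I^2)^N$. If the algorithm stops early, then $\rho(V)=0$. Otherwise, let $V_k$ be the subspace after step $k$, let $\beta_k>0$ be the distance found in that step, and let $\sigma_k$ be the singular values of $X_{(1)}$. Then
\[
\sigma_k\le\rho(V_{k-1})\le\Gamma\beta_k,\qquad \prod_{k=1}^{2r}\beta_k\le\prod_{k=1}^{2r}\sigma_k .
\]
The second inequality holds because its left side is the volume spanned by $2r$ columns of $X_{(1)}$. Dividing out the first $r$ factors gives $\prod_{k>r}\beta_k\le(\Gamma\sigma_{r+1})^r$. Thus $\rho(V_{2r})\le\Gamma\min_k\beta_k\le\Gamma^2\sigma_{r+1}\le I^{10N}\tau_r(\X)$.
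\end{proof}

The next lemma is the central step. The $k$ slices are too few to determine $\B$ accurately. The point is that they are accurate on the part of $\B$ that positivity does not control.

\begin{lemma}\label{lem:enl}
Let $\X$ be PSD, $N\ge4$ and $1\le k=\dim V\le2r<I$. With probability at least $1-10\eta$, Algorithm~\ref{alg:enl} returns $V'$ with
\[
\|\X\times_1\Pi_{V'}^\perp\|_\sigma\lesssim\eta\,\rho(V).
\]
Always $\dim V'\lesssim\eta^{-6}$. The algorithm uses $\mathcal O(rI^{N-1})$ entries and $\mathcal O(r^2I^{N-1})$ operations, plus $\lesssim I^\alpha\eta^{-C}$ of each.
\end{lemma}

\begin{proof}
Write $\rho=\rho(V)$. If $\beta=0$, then $\rho=0$ by Lemma~\ref{lem:far}, so assume $\beta>0$.

\emph{Step 1: the good event.} Condition on a frame $W$ that satisfies Lemma~\ref{lem:vol}(b). Since $W=W\Pi_V^\perp$, the three tensors in \eqref{eq:three} have Frobenius norm at most $3^d\rho$. Let $b_J\in\R^I$, for $J\in[M]^{N-1}$, be the mode-$N$ fibers of $\B$, and put
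\[
A=\{J:\ \|\Pi_V^\perp b_J\|\le\eta^2\|b_J\|\}.
\]
This set does not depend on $Z$. By Lemma~\ref{lem:vol}(a) and Markov's inequality, with probability at least $1-3\eta$,
\begin{equation}\label{eq:good}
\|Q_Z^{-1}\|\le\|P\|_F\le\frac I\eta,\qquad
\sum_Kc_K^2\lesssim\frac{\rho^2}\eta,\qquad
\sum_{J\in A}\|b_J-Pb_J\|^2\lesssim\eta^3\rho^2 .
\end{equation}
By Lemma~\ref{lem:far}, one of the estimates $F=2^a\beta$ then lies in $[3^d\rho,\,2\cdot3^d\rho]$. Fix it. With probability at least $1-6\eta$, the conclusion of Lemma~\ref{lem:fib} holds for all three tensors. Denote their discarded sets by $E_\HH$, $E_\B$ and $E_{\mathcal C}$. Each has measure at most $1/\Lambda$ under its own distribution.

In Steps 2--4, all test vectors have norm at most one. Note that such a vector $g\in V$ satisfies $g_i^2\le k\lambda_i$.

\emph{Step 2: no argument in $V$.} The tensor $\HH$ is PSD, so Lemma~\ref{lem:level}(b) gives
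\begin{equation}\label{eq:zero}
\big\|\HH|_{E_\HH}\big\|_\sigma\lesssim\eta\rho .
\end{equation}

\emph{Step 3: one argument in $V$.} Let $y=u_1\otimes\cdots\otimes u_{N-1}$ and $g\in V$. We claim that
\begin{equation}\label{eq:one}
\big|\langle\B|_{E_\B},\,y\otimes g\rangle\big|\lesssim\eta\rho .
\end{equation}
Take the set $U$ from Lemma~\ref{lem:level}(a), applied to $\HH$ and $y$. Split the indices $(J,i)\in E_\B$ into three parts.

First suppose $J\notin U$. Then $y_J^2g_i^2\le2^{N+1}k\Lambda_0\,\mu_\B(J,i)$. By Cauchy--Schwarz, this part contributes $\lesssim\rho(\Lambda_0/\Lambda)^{1/2}=\eta\rho$.

Next suppose $J\in U\setminus A$. Then $\|b_J\|\le\eta^{-2}\|\Pi_V^\perp b_J\|\le\eta^{-2}\|Wb_J\|$, and $Wb_J$ is a mode-$N$ fiber of $\HH$. So this part has Frobenius norm at most $\eta^{-2}\|\HH|_{U\times[M]}\|_F\lesssim\eta\rho$.

Finally suppose $J\in U\cap A$. By \eqref{eq:good}, replacing $b_J$ with $Pb_J$ changes this part by $\lesssim\eta\rho$ in Frobenius norm. The vectors $Pb_J$ are the mode-$N$ fibers of
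\[
(\X\times_1\Pi_V^\perp\times_NP)\times_1W\cdots\times_{N-1}W .
\]
Each row of $W$ has at most $k+1$ nonzeros, so Cauchy--Schwarz gives $\|Pb_J\|^2\le(k+1)^{N-1}\omega_J$. Each column of $W$ has squared norm at most $3$, so $\sum_J\omega_J\le3^{N-1}\sum_Kc_K^2\lesssim\rho^2/\eta$. Because $Pb_J\in V$, it follows that
\[
(Pb_J)_i^2\le k\lambda_i\|Pb_J\|^2\lesssim\frac{\rho^2}{\eta}\,\mu_\B(J,i).
\]
The sum over $E_\B$ is $\lesssim\rho^2/(\eta\Lambda)\le\eta^2\rho^2$. This proves \eqref{eq:one}.

\emph{Step 4: at least two arguments in $V$.} Let $y=u\otimes x_2\otimes\cdots\otimes x_{N-2}\otimes g\otimes g'$ with $g,g'\in V$. Since $M\ge I$, we have $y_{\mathbf i}^2\le k^2M^{N-2}\mu_{\mathcal C}(\mathbf i)$. Since $\alpha>N-2$,
\begin{equation}\label{eq:two}
\big|\langle\mathcal C|_{E_{\mathcal C}},y\rangle\big|\lesssim\rho\,(M^{N-2}/\Lambda)^{1/2}\le\eta\rho .
\end{equation}

\emph{Step 5: combining the cases.} Let $f\perp V'$ and $x_2,\dots,x_N$ be unit vectors. Put $u=(W^\dagger)^\top f$. Then $f=W^\top u$, $\|u\|\le1$ and $u\perp Y$. Similarly, $\Pi_V^\perp x_n=W^\top u_n$ with $\|u_n\|\le1$.

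Expand $\X(f,x_2,\dots,x_N)$ using $x_n=\Pi_Vx_n+\Pi_V^\perp x_n$. By symmetry, we may move the arguments lying in $V$ to the end of each term. A term with none, one, or at least two such arguments is a value of $\HH$, $\B$ or $\mathcal C$, respectively, with first argument $u$. Its discarded part is bounded by \eqref{eq:zero}, \eqref{eq:one} or \eqref{eq:two}. Its remaining part is at most $\eta F$ by Lemma~\ref{lem:fib}. There are $2^{N-1}$ terms, so the error bound follows.

\emph{Step 6: cost.} The candidates contain $\mathcal O(kI^{N-1})$ entries. Projecting them and applying $Q_Z^{-1}$ yields $\beta$ and all $c_K$ in $\mathcal O(k^2I^{N-1})$ operations. The pseudoinverse of $W^\top W$ costs $\mathcal O(I^3)$, and $3\le N-1$.

The sum \eqref{eq:omega} has at most $(k+1)^{N-1}$ nonzero terms, so $\nu_J$ is cheap to evaluate. To sample from $\nu$, draw $K$ with probability proportional to $c_K^2\prod_n\|We_{K_n}\|^2$. Then draw each $J_n$ with probability proportional to $W_{J_nK_n}^2$. The table of partial sums over $K$ takes $\mathcal O(I^{N-1})$ operations and also gives $\sum_J\omega_J$.

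An entry of $\HH$, $\B$ or $\mathcal C$ is a combination of at most $(k+1)^N$ entries of $\X$. The algorithm evaluates $M^d$ of them to form $\pi$. It evaluates $\mathcal O(\Lambda\eta^{-5}+M\eta^{-6})$ more in each of the $\mathcal O(\log(I/\eta))$ calls to \textbf{Fibers}. Generating $W$ and computing a basis of $V'$ cost $\lesssim I^2\eta^{-C}$. Since $M\lesssim I$ and $2\le d\le\alpha$, these remaining costs are all $\lesssim I^\alpha\eta^{-C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\tau=\tau_r(\X)$, and consider a round that starts from $V$ and has tolerance $\delta$. Combine Lemmas~\ref{lem:core} and~\ref{lem:enl} with $\rho(V')\le\rho(V)$ and the choice of $\eta(\delta)$. With conditional probability at least $1-\delta$, every $a$-truncation $\check\X$ of $\tilde\X$ satisfies
\begin{equation}\label{eq:round}
\|\X-\check\X\|_F\le a\tau+\delta\rho(V).
\end{equation}
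The $T+1$ tolerances add up to at most $0.01$, so we may assume \eqref{eq:round} in every round.

Let $\rho_t$ be the value of $\rho(V)$ after round $t$. The new $V$ contains all fibers of $\hat\X$, so
\[
\rho_t\le\|\X-\hat\X\|_F\le\sqrt N\tau+\delta\rho_{t-1}.
\]
Lemma~\ref{lem:start} gives $\rho_0\le I^{10N}\tau$. Hence
\[
\rho_T\le\tfrac{200}{199}\sqrt N\,\tau+I^{-c_0T}I^{10N}\tau\le2\sqrt N\,\tau .
\]
In the last round we therefore have $\delta\rho_T\le\varepsilon\tau$. Taking $a=\sqrt N$ and $a=1$ in \eqref{eq:round} gives all three error bounds. The rank bound for $\tilde\X$ is the bound on $\dim V'$ in the last round.

Each round uses $\mathcal O(rI^{N-1})$ entries and $\mathcal O(r^2I^{N-1})$ operations, plus at most $C_1I^\alpha(r\log_2I/\delta)^{C_1}$ of each. This includes fitting and truncating the core, and $C_1$ does not depend on $c_0$. For $N\ge4$ we have $\alpha\le N-4/3$. With $c_0=1/(24C_1)$, the extra term is $\mathcal O((r/\varepsilon)^{C_1}I^{N-5/4})$. The number of rounds depends only on $N$, which completes the proof.
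\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low2}]
Let $m$ be a large prime and $s=\lceil Rm^{12/d}\rceil$, where $R\ge1$ is a large constant depending on $N$ and $K$. Since $d>12$, we may assume $s\le m$. By Bertrand's postulate we can choose $m$ so that $dsm\le I$ and $m^N$ has order $I^{N^2/(N+24)}$. We use coordinates indexed by $[d]\times[s]\times\mathbb F_m$ and pad with zeros.

\emph{Step 1: the hidden form.} For $a\in[d]$ and a polynomial $f$ of degree at most $3$ over $\mathbb F_m$, let
\[
B_{a,f}=\{(a,j,f(j)):j\in[s]\},\qquad z_{a,f}=\sum_{i\in B_{a,f}}x_i .
\]
Two distinct blocks $B_{a,f}$ share at most three coordinates. For $\mathbf f=(f_1,\dots,f_d)$, write $z_a=z_{a,f_a}$. Put $t=s^{1/3}$ and
\[
\bar p_{\mathbf f}=\sum_\gamma t^{-n(\gamma)}\prod_{a=1}^dz_a^{2\gamma_a}.
\]
Here $\gamma$ ranges over the vectors in $\{0,1,2\}^d$ with sum $d$, and $n(\gamma)$ counts the entries equal to $2$. Let $p_{\mathbf f}$ be the multilinear part of $\bar p_{\mathbf f}$ as a polynomial in $x$.

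Both tensors have entries in $[0,1]$, and $\bar p_{\mathbf f}$ has all ranks at most $d$. They differ in $\mathcal O(s^{N-1})$ entries. The norm $H=\|p_{\mathbf f}\|_F$ does not depend on $\mathbf f$, and the term $\gamma=(1,\dots,1)$ shows that $H=\Omega(s^d)$.

\emph{Step 2: a pointwise lower bound.} Let $\sigma=\max_a\|x_{B_{a,f_a}}\|$ and $D=100\cdot12^d$. We claim that
\begin{equation}\label{eq:neg}
p_{\mathbf f}(x)\ge-6^d\Big(t^{-d/2}\max_az_a^N+(Dt)^d\sigma^N\Big).
\end{equation}
Assume $\sigma>0$. In terms of the power sums $P_j$ of a block, the multilinear parts of $z^2$ and $z^4$ are
\[
z^2-P_2\qquad\text{and}\qquad z^4-6z^2P_2+8zP_3+3P_2^2-6P_4 ,
\]
and $|P_j|\le\sigma^j$ for $j\ge2$. Put $w_a=\max(z_a^2,100\sigma^2)$. For $j=1,2$, the multilinear part of $z_a^{2j}$ then differs from $z_a^{2j}$ by at most $w_a^j/2$.

Call $a$ \emph{small} if $z_a^2<100\sigma^2$, and \emph{large} if $z_a^2\ge Dt\sigma^2$. Call $\gamma$ \emph{clean} if it vanishes at every small $a$. Let $M_\gamma=t^{-n(\gamma)}\prod_aw_a^{\gamma_a}$. A clean term of $p_{\mathbf f}$ is at least $2^{-d}M_\gamma$, and every term is at least $-2^dM_\gamma$. If all terms are clean, we are done. Otherwise choose a non-clean $\gamma$ with $M_\gamma$ maximal. The non-clean terms sum to at least $-6^dM_\gamma$.

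Suppose some large $a$ has $\gamma_a<2$. Move one unit of $\gamma$ from a small index to $a$. The resulting $\gamma'$ has $M_{\gamma'}\ge12^dM_\gamma$. By maximality it is clean, and so $p_{\mathbf f}(x)\ge0$.

Suppose instead that $\gamma_a=2$ at every large $a$. Then $M_\gamma$ is bounded by a product of $d$ factors, each equal to $Dt\sigma^2$ or to some $t^{-1/2}z_a^2$. This proves \eqref{eq:neg}.

\emph{Step 3: the background.} By \eqref{eq:neg}, the tensor $\X_{\mathbf f}=p_0+p_{\mathbf f}$ is PSD for every $\mathbf f$, where
\[
p_0=6^d\sum_{a,f}\Big(t^{-d/2}z_{a,f}^N+(Dt)^d\|x_{B_{a,f}}\|^N\Big).
\]
For fixed $a$, the tensors of $\sum_fz_{a,f}^N$ and $\sum_f\|x_{B_{a,f}}\|^N$ have squared norms at most $\sum_{f,f'}|B_{a,f}\cap B_{a,f'}|^j$, with $j=N$ and $j=d$ respectively. For the second we use that symmetrization does not increase the norm. These sums are at most $m^4s^j+3^jm^8=\mathcal O(m^4s^j)$, since $s^d\ge m^{12}$. Therefore
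\[
\|p_0\|_F\le Cm^2\big(t^{-d/2}s^d+t^ds^{d/2}\big)=2Cm^2s^{5d/6}\le2CR^{-d/6}s^d .
\]
Also $\tau_r(\X_{\mathbf f})\le\|p_0\|_F+\mathcal O(s^{d-1/2})$. For large $R$ and $m$, every acceptable output on $\X_{\mathbf f}$ thus lies within $H/3$ of $p_{\mathbf f}$.

\emph{Step 4: counting queries.} Draw $\mathbf f$ uniformly. If $f_a\ne f'_a$ for all $a$, then $\langle p_{\mathbf f},p_{\mathbf f'}\rangle\le(3d)^N$, so no output is acceptable for both $\mathbf f$ and $\mathbf f'$. A fixed output is consequently acceptable with probability at most $d/m^4$.

A nonzero entry of $p_{\mathbf f}$ has $N$ distinct indices. They all lie in the chosen blocks, with at most four in each. The values of a uniform polynomial of degree at most $3$ at four distinct points are independent and uniform. So a fixed entry of $p_{\mathbf f}$ is nonzero with probability at most $m^{-N}$.

Fix the random choices of an algorithm that reads at most $q$ entries. Except with probability $qm^{-N}$, its run on $\X_{\mathbf f}$ equals its run on $p_0$. Its success probability is at most $qm^{-N}+d/m^4$, which forces $q\ge m^N/2$ for large $m$.
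\end{proof}

\end{document}
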